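# Strong error estimates and optimal rates for differential games using neural network strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the global min-max scheme of Bokanowski and Warin for time-discretized zero-sum differential games with Lipschitz data, compact control sets and a maximum running cost. Their error estimate concerns only the difference of two expected values, and gives no rate. We prove estimates in $L^1$, for compactly supported initial laws.

For the unchanged scheme, with uniformly Lipschitz strategies and increasingly rich adversaries, we identify the limit of the $L^1$ error. On one of their examples this limit stays away from zero, whatever the Lipschitz bound. A noise of size $\sigma>0$ at the input of the strategy removes this obstruction.

Suppose in addition that the adversary either keeps the better of two networks for each sample, or uses one sufficiently wide network that also reads the running maximum. Then ReLU networks with three hidden layers and unrestricted weights give an $L^1$ error $O(N(\sigma+m^{-2/D}))$. Here $N$ is the number of time steps, and $m$ and $D$ are the width and input dimension of the strategy networks. For fixed $N$, the order $m^{-2/D}$ is optimal in the worst case. Expectations are assumed exact, and optimization errors enter additively.

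**Keywords:** differential games, non-anticipative strategies, neural networks, strong error estimates, optimal rates, reachability.

## 1. Introduction

The value of a zero-sum differential game is commonly defined through the non-anticipative strategies of Elliott and Kalton [7]. It solves a Hamilton–Jacobi–Isaacs equation in the viscosity sense [8], and its approximation by discrete-time games is classical [2]. Since grids are affordable only in low dimension, it is natural to represent the feedbacks of the discrete-time problem by neural networks.

For one player, such methods are analyzed in [12] for stochastic control, in [5] for deterministic control, and in [4] for degenerate diffusions. In that setting every feedback costs at least the value, so an estimate on the expected cost is automatically an $L^1$ estimate. For games, see [16] for the expressivity of networks for value functions, and [9] for a recent reachability solver.

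The closest work is that of Bokanowski and Warin [6]. Their global scheme optimizes, over feedback strategies and adverse feedback controls, the payoff averaged over a random initial state $X$. Let $\hat V_0$ be the output and $V_0$ the discrete-time value. Their main result [6, Theorems 5.3 and 5.5] controls the weak error $\mathbb E[\hat V_0-V_0(X)]$. It leaves three difficulties.

- In a game the error has no sign, so large errors can cancel in the mean. The weak error gives no information on the reachable set $\{V_0\le0\}$.
- No rate is given in terms of the size of the networks.
- The argument needs nearly optimal Lipschitz strategies, whose existence is asserted in [6, Lemma 5.1(i)]. We show in Section 6 that they need not exist.

We address all three.

First, we prove a two-sided $L^1$ estimate for the unchanged scheme with uniformly Lipschitz strategies (Theorem 5.4, case (a)). It shows exactly which error remains when the adversary is rich.

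Secondly, we let the adversary keep the better of two feedbacks for each sample. The $L^1$ error is then bounded by one-sided approximation errors, for arbitrary spaces and with absolute constants (Theorem 5.3).

Thirdly, we add a noise of size $\sigma\in(0,1]$ to the input of the strategy. With the two-feedback adversary and ReLU networks with three hidden layers of width $m$, we obtain for every Lipschitz game
$$
\mathbb E|\hat V_0-V_0(X)|\le CN\big(\sigma+m^{-2/(d+n_B)}\big)+3\eta_1+\eta_2 .
$$
Here $d$ and $n_B$ are the dimensions of the state and of the adverse control, and $\eta_1,\eta_2$ are the optimization margins (Theorem 5.5). No convexity, separability, Isaacs condition or regularity of optimal feedbacks is required. The same rate holds for the objective of [6], if the adverse network is wide enough and also reads the running maximum. For fixed $N$ the rate in $m$ is optimal, with no logarithmic gap (Theorem 5.6).

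Several ingredients have antecedents. The insufficiency of continuous feedbacks is a classical phenomenon in positional games [13]. Noise is fed to policy networks in [15] to represent mixed strategies, and in [14] to certify robustness. Keeping the best of several outputs for each sample is the principle of multiple choice learning [10], and several adversaries are tracked in [11]. Lemma 2.1 is a standard telescoping argument of approximate dynamic programming (cf. [18]). Our network construction follows the grid and memorization ideas of [17, 20], and our lower bound uses the counting method of [3, 19]. To our knowledge, the resulting strong estimates for games are new.

Section 2 contains the setting, and Section 3 two lemmas on expectations. The algorithms are stated in Section 4 and analyzed in Section 5. Section 6 gives two analytic examples. The proofs specific to ReLU networks are in the appendices.

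**Notations.** We write $|\cdot|$ for the maximum norm and $[u]$ for the Lipschitz constant of $u$. We set $s\vee t=\max(s,t)$ and $s_\pm=(\pm s)\vee0$. All feedbacks are Borel maps.

## 2. Setting of the problem and first results

**Preliminary definitions.** The following assumptions hold throughout.

**(H0)** $A\subset\mathbb R^{n_A}$ and $B\subset\mathbb R^{n_B}$ are non-empty and compact, with $n_A,n_B\ge1$.

**(H1)** $f:\mathbb R^d\times A\times B\to\mathbb R^d$ is Lipschitz, with constants $[f]_1,[f]_2,[f]_3$ in $x,a,b$.

**(H2)** $g,\varphi:\mathbb R^d\to\mathbb R$ are Lipschitz.

**(H3)** $X$ is a random variable with compact support $\Omega_0\subset\mathbb R^d$.

We set $D=d+n_B$ and $\lambda=\max(1,[g],[\varphi])$. In the continuous game, $\dot x=f(x,a,b)$ on $[0,T]$. Player $a$ minimizes, and player $b$ maximizes, the cost $\max_t g(x(t))\vee\varphi(x(T))$.

**The semi-discrete problem.** Let $N\ge1$, $\tau=T/N$ and $F(x,a,b)=x+\tau f(x,a,b)$. The payoff of a trajectory $x_{k+1}=F(x_k,a_k,b_k)$ is
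$$
J=\max_{0\le k<N}g(x_k)\vee\varphi(x_N).
$$
Set $V_N=\varphi$ and, for $k<N$,
$$
q_k(x,b,a)=g(x)\vee V_{k+1}(F(x,a,b)),\qquad V_k(x)=\max_{b\in B}\min_{a\in A}q_k(x,b,a).
$$
Then $V_0$ is the value of the discrete game with non-anticipative strategies [6, Theorem 2.3]. By induction, $[V_k]\le\lambda(1+\tau[f]_1)^{N-k}$. Hence
$$
[q_k]\le \lambda e^{[f]_1T}(1+T[f]_2+T[f]_3). \tag{1}
$$

Let $\Omega_k$ be the set of states reachable from $\Omega_0$ at step $k$, and let $\Omega=\bigcup_{k\le N}\Omega_k$. By Gronwall's lemma there is an $R$, independent of $N$, such that
$$
|x|,\ |g(x)|,\ |\varphi(x)|,\ |b|\le R-1\qquad\text{for }x\in\Omega,\ b\in B.
$$
Put $Q_n=[-R,R]^n$. Constants $C$ depend only on $T$, $R$, $\operatorname{diam}A$, the dimensions and the Lipschitz constants of the data. Constants $C_L$ may also depend on $L$.

We measure the mistakes of the two players by the nonnegative functions
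$$
\ell_k^A(x,b,a)=q_k(x,b,a)-\min_{a'}q_k(x,b,a'),\qquad
\ell_k^B(x,b)=V_k(x)-\min_{a'}q_k(x,b,a').
$$

**Lemma 2.1.** *Along every trajectory,*
$$
-\sum_{k<N}\ell_k^B(x_k,b_k)\le J-V_0(x_0)\le\sum_{k<N}\ell_k^A(x_k,b_k,a_k).
$$

*Proof.* Let $t_k=\max_{j<k}g(x_j)$, with $t_0=-\infty$, and let $M_k=t_k\vee V_k(x_k)$. Then $M_0=V_0(x_0)$, $M_N=J$ and $M_{k+1}=t_k\vee q_k(x_k,b_k,a_k)$. We have $q_k-V_k=\ell_k^A-\ell_k^B$, and $s\mapsto t_k\vee s$ is nondecreasing and 1-Lipschitz. Hence $-\ell_k^B\le M_{k+1}-M_k\le\ell_k^A$. Sum over $k$. ∎

**Feedbacks.** Fix $\sigma\in[0,1]$. Let $\omega,\omega_0,\dots,\omega_{N-1}$ be independent, uniform on $[-1,1]^D$, and independent of $X$.

A *strategy* is a sequence $\alpha$ of maps $\alpha_k:\mathbb R^D\to A$. A *state feedback* for the adversary is a sequence $\beta$ of maps $\beta_k:\mathbb R^d\to B$. They generate
$$
x_0=X,\qquad b_k=\beta_k(x_k),\qquad a_k=\alpha_k\big((x_k,b_k)+\sigma\omega_k\big),\qquad x_{k+1}=F(x_k,a_k,b_k).
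$$
The payoff is a bounded random variable, denoted $J(\alpha,\beta)$. The noise affects only what the strategy reads, and $\sigma=0$ is the setting of [6].

We also use *extended feedbacks* $b_k=\beta_k(x_k,y_k)$, where $y_0=-R$ and $y_{k+1}=y_k\vee g(x_k)$ is the running maximum. Note that $J=y_N\vee\varphi(x_N)$.

## 3. Expectation formulas for min-max problems

The first lemma turns information on means into an $L^1$ bound.

**Lemma 3.1.** *Let $\mathcal Z$ be a non-empty, uniformly bounded family of random variables. Set*
$$
P^+=\sup_{Z\in\mathcal Z}\mathbb E Z_+,\qquad P^-=\inf_{Z\in\mathcal Z}\mathbb E Z_-,\qquad S=\sup_{Z,Z'\in\mathcal Z}\mathbb E[Z\vee Z'].
$$

*(i) We have $P^+-P^-\le S\le2P^+$.*

*(ii) If $Z,Z'\in\mathcal Z$ satisfy $\mathbb E[Z\vee Z']\ge S-\eta$, then $\mathbb E|Z\vee Z'|\le3S+4P^-+\eta$.*

*Proof.* (i) For real numbers $z,z'$,
$$
z_+-z'_-\le z\vee z'\le z_++z'_+ .
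$$
The first inequality is clear if $z\ge0$. If $z<0$, it follows from $-z'_-\le z'$. Take expectations and optimize over $Z$ and $Z'$ separately.

(ii) Let $W=Z\vee Z'$. By (i), $\mathbb EW_+\le2P^+\le2(S+P^-)$. Therefore
$$
\mathbb E|W|=2\mathbb EW_+-\mathbb EW\le4(S+P^-)-S+\eta. \qquad ∎
$$

Optimal feedbacks are in general discontinuous. We therefore measure an approximation space by its ability to select nearly optimal controls.

**Definition 3.2.** Let $\Gamma$ be $A$ or $B$. A set $\mathcal C$ of maps $\mathbb R^n\to\Gamma$ is *$(h,\theta)$-rich* if, for every 1-Lipschitz $r:Q_n\times\Gamma\to\mathbb R$ and every probability measure $\mu$ on $Q_n$,
$$
\inf_{c\in\mathcal C}\ \mu\Big\{z:\ r(z,c(z))<\max_\Gamma r(z,\cdot)-h\Big\}\le\theta .
$$

**Lemma 3.3.** *Let $\mathcal C$ be $(h,\theta)$-rich. Let $E\subset Q_n$ be compact and let $r$ be $\Lambda$-Lipschitz on $E\times\Gamma$. Put $\ell(z,c)=\max_\Gamma r(z,\cdot)-r(z,c)$.*

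*(i) For every random variable $Z$ with values in $E$,*
$$
\inf_{c\in\mathcal C}\mathbb E\,\ell(Z,c(Z))\le\Lambda(h+\theta\operatorname{diam}\Gamma).
$$

*(ii) If $n=D$, $E+[-1,1]^D\subset Q_D$ and $\sigma>0$, then*
$$
\inf_{c\in\mathcal C}\ \sup_{z\in E}\mathbb E\,\ell(z,c(z+\sigma\omega))\le\Lambda\big(2\sigma+h+\theta(R/\sigma)^D\operatorname{diam}\Gamma\big).
$$

*Proof.* Extend $r$ to $Q_n\times\Gamma$ with the same Lipschitz constant, by McShane's theorem. Then $0\le\ell\le\Lambda\operatorname{diam}\Gamma$, and $\ell$ is $2\Lambda$-Lipschitz in $z$.

For (i), apply the definition to $r/\Lambda$ and the law of $Z$.

For (ii), apply it to the normalized Lebesgue measure. Given $\varepsilon>0$, we obtain $c$ such that $\ell(w,c(w))\le\Lambda h$ outside a subset of $Q_D$ of volume at most $(\theta+\varepsilon)(2R)^D$. For each $z\in E$, the point $w=z+\sigma\omega$ falls in that subset with probability at most $(\theta+\varepsilon)(R/\sigma)^D$. Finally, $\ell(z,c(w))\le2\Lambda\sigma+\ell(w,c(w))$. ∎

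## 4. Algorithms

Let $\hat{\mathcal G}$ and $\hat{\mathcal B}$ be non-empty approximation spaces for the maps $\alpha_k$ and $\beta_k$. Let $\eta_1,\eta_2\ge0$.

**Algorithm G$p$ (global scheme with $p=1$ or $2$ adverse feedbacks).** For $\boldsymbol\beta=(\beta^1,\dots,\beta^p)\in(\hat{\mathcal B}^N)^p$, let
$$
\mathcal L(\alpha,\boldsymbol\beta)=\mathbb E\Big[\max_{i\le p}J(\alpha,\beta^i)\Big].
$$

- Compute $\hat\alpha\in\hat{\mathcal G}^N$ and $\hat{\boldsymbol\beta}$ such that
$$
\sup_{\boldsymbol\beta}\mathcal L(\hat\alpha,\boldsymbol\beta)\le\inf_{\alpha\in\hat{\mathcal G}^N}\sup_{\boldsymbol\beta}\mathcal L(\alpha,\boldsymbol\beta)+\eta_1,\qquad
\mathcal L(\hat\alpha,\hat{\boldsymbol\beta})\ge\sup_{\boldsymbol\beta}\mathcal L(\hat\alpha,\boldsymbol\beta)-\eta_2. \tag{2}
$$
- Set $\hat V_0=\max_{i\le p}J(\hat\alpha,\hat\beta^i)$ and $\bar V_0(X)=\mathbb E[\hat V_0\mid X]$.

With $\sigma=0$ and state feedbacks, G1 is Algorithm 1 of [6], and $\bar V_0(X)=\hat V_0$. Algorithm G2 simulates two trajectories per sample, and we always use it with state feedbacks. By Jensen's inequality, an upper bound on the $L^1$ error of $\hat V_0$ also holds for $\bar V_0$. All estimates below apply to every output satisfying (2).

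**Feedforward neural networks.** For $\Gamma=A$ or $B$, fix an output map $\xi_\Gamma:\mathbb R^{n_\Gamma}\to\Gamma$ that is Borel and has dense range. Examples are $\tanh$ for $[-1,1]$, and a nearest-point map in general.

Let $\mathcal N_m(n,\Gamma)$ be the set of maps $\xi_\Gamma\circ\psi$, where $\psi:\mathbb R^n\to\mathbb R^{n_\Gamma}$ has three hidden ReLU layers of $m$ neurons, an affine output layer, and arbitrary real weights. This is the architecture of the experiments in [6].

**Proposition 4.1.** *Let $K,M\ge1$ be integers. If*
$$
m\ge\max\big(2nK,\ (n_\Gamma+1)\lceil(K+1)^{n/2}\rceil\big),
$$
*then $\mathcal N_m(n,\Gamma)$ contains a finite $(6R/K,\,n/M)$-rich set. Consequently, for all $m\ge1$, $\mathcal N_m(n,\Gamma)$ is $(Cm^{-2/\max(n,2)},0)$-rich.*

The proof is in Appendix A.

## 5. Convergence analysis

We first estimate the approximation errors. With $\alpha\in\hat{\mathcal G}^N$ and $\beta\in\hat{\mathcal B}^N$, define
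$$
e_A=\inf_\alpha\sup_\beta\mathbb E\big(J(\alpha,\beta)-V_0(X)\big)_+,\qquad
e_B=\sup_\alpha\inf_\beta\mathbb E\big(J(\alpha,\beta)-V_0(X)\big)_- .
$$
These only ask that each player can nearly secure the value. They do not require $\hat{\mathcal B}$ to contain best responses. Define also
$$
\delta_k(\alpha_k)=\sup_{z\in\Omega\times B}\mathbb E\,\ell_k^A\big(z,\alpha_k(z+\sigma\omega)\big),\qquad
\delta=\sum_{k<N}\inf_{\alpha_k\in\hat{\mathcal G}}\delta_k(\alpha_k).
$$

**Lemma 5.1.** *(i) We have $e_A\le\delta$. If $\sigma>0$ and $\hat{\mathcal G}$ is $(h,\theta)$-rich, then $\delta\le CN(\sigma+h+\theta\sigma^{-D})$.*

*(ii) If $\hat{\mathcal B}$ is an $(h',\theta')$-rich set of state feedbacks, then $e_B\le CN(h'+\theta')$, whatever $\hat{\mathcal G}$ and $\sigma$ are.*

*Proof.* (i) The first claim follows from Lemma 2.1, since $\omega_k$ is independent of $(x_k,b_k)$. The second follows from (1) and Lemma 3.3(ii), with $r=-q_k$.

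(ii) Fix $\alpha$ and $\varepsilon>0$. The law of $x_k$ is determined by $\alpha$ and $\beta_0,\dots,\beta_{k-1}$. We can therefore choose $\beta_0,\beta_1,\dots$ successively, using Lemma 3.3(i) with $Z=x_k$ and $r(x,b)=\min_aq_k(x,b,a)$. This gives
$$
\mathbb E\,\ell_k^B(x_k,b_k)\le C(h'+\theta')+\varepsilon\qquad\text{for all }k.
$$
Apply Lemma 2.1 and let $\varepsilon\to0$. ∎

The analysis of G1 does need best responses. We consider two cases.

**(a)** $\sigma=0$, the strategies are $L$-Lipschitz, and the adversary uses state feedbacks. This is the setting of [6].

**(b)** $\sigma>0$, the strategies are arbitrary, and the adversary uses extended feedbacks.

Given $\alpha$, define on $\Omega_k\times[-R,R]$ the functions $U_N(x,y)=y\vee\varphi(x)$ and
$$
\Phi_k(x,y,b)=\mathbb E\,U_{k+1}\Big(F\big(x,\alpha_k((x,b)+\sigma\omega),b\big),\,y\vee g(x)\Big),\qquad U_k=\sup_{b\in B}\Phi_k .
$$
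Set $U^\alpha(x)=U_0(x,-R)$. The next lemma shows that $U^\alpha$ is the worst-case expected cost of $\alpha$.

**Lemma 5.2.** *Assume (a) or (b).*

*(i) On $\Omega_0$, $V_0\le U^\alpha\le V_0+\sum_k\delta_k(\alpha_k)$.*

*(ii) $\mathbb E[J\mid X]\le U^\alpha(X)$ whenever each $b_k$ is a measurable function of $X,\omega_0,\dots,\omega_{k-1}$.*

*(iii) If $\hat{\mathcal B}$ is $(h',\theta')$-rich, then $\sup_{\beta\in\hat{\mathcal B}^N}\mathbb EJ(\alpha,\beta)\ge\mathbb EU^\alpha(X)-\gamma$, where*
$$
\gamma=C_LN(h'+\theta')\ \text{ in case (a)},\qquad \gamma=CN^2\sigma^{-1}(h'+\theta')\ \text{ in case (b)}. \tag{3}
$$

*Proof.* We start with the regularity of $\Phi_k$.

In case (a), induction gives $U_k=y\vee u_k(x)$ and $\Phi_k=y\vee r_k(x,b)$, where
$$
u_N=\varphi,\qquad r_k(x,b)=g(x)\vee u_{k+1}\big(F(x,\alpha_k(x,b),b)\big),\qquad u_k=\max_br_k .
$$
We have $[u_k]\le\lambda(1+\tau[f]_1+\tau[f]_2L)^{N-k}$. Hence $u_k$ and $r_k$ are $C_L$-Lipschitz. Also $U_k-\Phi_k\le u_k-r_k$.

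In case (b), let $\rho$ be the density of $\sigma\omega$. Then
$$
\Phi_k(x,y,b)=\int U_{k+1}\big(F(x,\alpha_k(w),b),\,y\vee g(x)\big)\,\rho(w-(x,b))\,dw .
$$
Moreover $|U_{k+1}|\le R$ and $\|\rho(\cdot-z)-\rho(\cdot-z')\|_{L^1}\le D|z-z'|/\sigma$.

Use the norm $|x|\vee(|y|/\lambda)$. For fixed $a,b$, the map $(x,y)\mapsto(F(x,a,b),y\vee g(x))$ is $(1+\tau[f]_1)$-Lipschitz in this norm. The corresponding Lipschitz constants $\lambda_k$ of $U_k$ thus satisfy
$$
\lambda_N\le\lambda,\qquad \lambda_k\le(1+\tau[f]_1)\lambda_{k+1}+DR/\sigma .
$$
The same bound holds for $\Phi_k$ as a function of $(x,y)$. Its Lipschitz constant in $b$ is at most $\tau[f]_3\lambda_{k+1}+DR/\sigma$. Hence $[\Phi_k]\le CN/\sigma$, without any regularity of $\alpha$.

(i) For $(x,b)\in\Omega_k\times B$ and $a\in A$,
$$
y\vee\min_{a'}q_k(x,b,a')\le y\vee q_k(x,b,a)\le \big(y\vee V_k(x)\big)+\ell_k^A(x,b,a).
$$
Backward induction gives $y\vee V_k\le U_k\le (y\vee V_k)+\sum_{j\ge k}\delta_j(\alpha_j)$. Take $k=0$ and note that $V_0\ge g\ge-R$ on $\Omega_0$.

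(ii) Given $X,\omega_0,\dots,\omega_{k-1}$, the conditional mean of $U_{k+1}(x_{k+1},y_{k+1})$ is $\Phi_k(x_k,y_k,b_k)$. Therefore
$$
U^\alpha(X)-\mathbb E[J\mid X]=\sum_{k<N}\mathbb E\big[U_k(x_k,y_k)-\Phi_k(x_k,y_k,b_k)\mid X\big]\ge0. \tag{4}
$$

(iii) Choose $\beta_0,\beta_1,\dots$ successively by Lemma 3.3(i). Use $(Z,r)=(x_k,r_k)$ in case (a), and $(Z,r)=((x_k,y_k),\Phi_k)$ in case (b). Then take expectations in (4). ∎

**Theorem 5.3 (error estimate for G2).** *For arbitrary approximation spaces and every $\sigma\in[0,1]$,*
$$
e_A-e_B-\eta_2\ \le\ \mathbb E|\hat V_0-V_0(X)|\ \le\ 6e_A+4e_B+3\eta_1+\eta_2 .
$$

*Proof.* For each $\alpha$, apply Lemma 3.1 to the family $\{J(\alpha,\beta)-V_0(X):\beta\in\hat{\mathcal B}^N\}$. Denote the resulting quantities by $P^\pm(\alpha)$ and $S(\alpha)$. Then
$$
S(\alpha)=\sup_{\boldsymbol\beta}\mathcal L(\alpha,\boldsymbol\beta)-\mathbb EV_0(X),\qquad e_A=\inf_\alpha P^+(\alpha),\qquad e_B=\sup_\alpha P^-(\alpha).
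$$
By (2) and Lemma 3.1(i), $S(\hat\alpha)\le\inf_\alpha S(\alpha)+\eta_1\le2e_A+\eta_1$. Lemma 3.1(ii) now gives the upper bound. For the lower bound,
$$
\mathbb E[\hat V_0-V_0(X)]\ge S(\hat\alpha)-\eta_2\ge P^+(\hat\alpha)-P^-(\hat\alpha)-\eta_2\ge e_A-e_B-\eta_2. \qquad ∎
$$

**Theorem 5.4 (error estimate for G1).** *Assume (a) or (b), and let $\hat{\mathcal B}$ be $(h',\theta')$-rich. Let $\gamma$ be as in (3), and set*
$$
\kappa=\inf_{\alpha\in\hat{\mathcal G}^N}\mathbb E[U^\alpha(X)-V_0(X)].
$$
*Then $0\le\kappa\le\delta$, and*
$$
\kappa-\gamma-\eta_2\le\mathbb E[\bar V_0(X)-V_0(X)]\le\mathbb E|\bar V_0(X)-V_0(X)|\le\kappa+2\gamma+\eta_1+\eta_2, \tag{5}
$$
$$
\mathbb E|U^{\hat\alpha}(X)-V_0(X)|\le\kappa+\gamma+\eta_1. \tag{6}
$$
*In case (a), suppose that an $L$-Lipschitz strategy $\alpha^*$ satisfies $\mathbb EJ(\alpha^*,\beta)\le\mathbb EV_0(X)+\varepsilon_1$ for all state feedbacks $\beta$. Then*
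$$
\kappa\le\varepsilon_1+C_L\max_k\operatorname{dist}_{L^\infty(\Omega\times B)}(\alpha_k^*,\hat{\mathcal G}). \tag{7}
$$

The terms in (7) are those of the weak upper bound in [6, Theorem 5.3]. Together with $\gamma$ and the margins, they therefore control the strong error of the same scheme. Estimate (6) also certifies the computed strategy against all history-dependent adversaries.

*Proof.* Lemma 5.2(i) gives $0\le\kappa\le\delta$. Let $s(\alpha)=\sup_{\beta\in\hat{\mathcal B}^N}\mathbb EJ(\alpha,\beta)$. By Lemma 5.2,
$$
\mathbb EU^\alpha(X)-\gamma\le s(\alpha)\le\mathbb EU^\alpha(X).
$$
With (2), this yields
$$
\mathbb EU^{\hat\alpha}(X)\le s(\hat\alpha)+\gamma\le\mathbb EV_0(X)+\kappa+\eta_1+\gamma .
$$
Since $U^{\hat\alpha}\ge V_0$, we obtain (6).

Next, $U^{\hat\alpha}(X)-\bar V_0(X)$ is nonnegative by Lemma 5.2(ii), and its mean is at most $\gamma+\eta_2$. Both sides of (5) follow from
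$$
\bar V_0-V_0=(U^{\hat\alpha}-V_0)-(U^{\hat\alpha}-\bar V_0).
$$

For (7), piecewise constant selections show that the set of all state feedbacks is $(h',0)$-rich for every $h'>0$. Lemma 5.2(iii) then gives $\mathbb EU^{\alpha^*}(X)\le\mathbb EV_0(X)+\varepsilon_1$. The functions $u_k,u_k^*$ associated with $\alpha,\alpha^*$ satisfy
$$
\sup_{\Omega_k}|u_k-u_k^*|\le\sup_{\Omega_{k+1}}|u_{k+1}-u_{k+1}^*|+C_L\tau\sup_{\Omega\times B}|\alpha_k-\alpha_k^*| .
$$
Sum over $k$ and minimize over $\alpha$. ∎

We now come to the main result.

**Theorem 5.5 (rate of convergence).** *Assume (H0)–(H3). Let $\sigma\in(0,1]$ and $\hat{\mathcal G}=\mathcal N_m(D,A)$.*

*(i) Algorithm G2 with $\hat{\mathcal B}=\mathcal N_m(d,B)$ satisfies*
$$
\mathbb E|\hat V_0-V_0(X)|\le CN(\sigma+m^{-2/D})+3\eta_1+\eta_2 .
$$

*(ii) Consider Algorithm G1 with extended feedbacks $\hat{\mathcal B}=\mathcal N_{m'}(d+1,B)$, where $m'\ge(N/\sigma^2)^{(d+1)/2}$. Then both $\mathbb E|\bar V_0(X)-V_0(X)|$ and $\mathbb E|U^{\hat\alpha}(X)-V_0(X)|$ are at most*
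$$
CN(\sigma+m^{-2/D})+\eta_1+\eta_2 .
$$

*Proof.* Proposition 4.1 and Lemma 5.1(i) give $\delta\le CN(\sigma+m^{-2/D})$.

For (i), Lemma 5.1(ii) gives $e_B\le CNm^{-2/D}$, since $\max(d,2)\le D$. Apply Theorem 5.3.

For (ii), $\gamma\le CN^2\sigma^{-1}(m')^{-2/(d+1)}\le CN\sigma$. Apply Theorem 5.4. ∎

The choice $\sigma=m^{-2/D}$ gives the order $m^{-2/D}$, and $m'\ge N^{(d+1)/2}m^2$ then suffices in (ii). For fixed $N$ this order cannot be improved, even for the weak error.

**Theorem 5.6 (optimality).** *Let $A=[0,1]$, $B=[0,1]^{n_B}$, and let $X$ be uniform on $[0,1]^d$. Let $g(x)=\varphi(x)=x\cdot e$, where $e$ is the first basis vector. Let $\hat{\mathcal G}=\mathcal N_m(D,A)$ with $\xi_A$ nondecreasing. Suppose that $\hat{\mathcal B}$ contains the constant maps with values in $(0,1)^{n_B}$.*

*There is $c>0$, depending only on $D$, with the following property. For all $m,N\ge1$ and $\sigma\in[0,1]$, there exists $f$ with $|f|\le1$ and $[f]_1,[f]_2,[f]_3\le1$ such that every output of G1 or G2 satisfies*
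$$
\mathbb E[\hat V_0-V_0(X)]\ge c\,\tau\,m^{-2/D}-\eta_2 .
$$

The proof is in Appendix B. We end with general approximation spaces, under a density assumption of the type used in [6].

**Theorem 5.7 (convergence).** *Assume that $\xi_A,\xi_B$ can be chosen Lipschitz, as is the case for convex $A,B$. Let $\hat{\mathcal B}_j$ be spaces of state feedbacks whose uniform distance on $Q_d$ to each Lipschitz map $Q_d\to B$ tends to zero. Let $\eta_1,\eta_2\to0$ as $j\to\infty$.*

*(i) Suppose that spaces $\hat{\mathcal G}_j$ have the same density property for Lipschitz maps $Q_D\to A$. For fixed $\sigma>0$, Algorithm G2 satisfies*
$$
\limsup_j\mathbb E|\hat V_0-V_0(X)|\le CN\sigma .
$$

*(ii) Let $\sigma=0$, and let $\hat{\mathcal G}$ be a fixed set of $L$-Lipschitz maps. Algorithm G1 satisfies*
$$
\lim_j\mathbb E|\hat V_0-V_0(X)|=\kappa .
$$

*Proof.* Let $h,\theta>0$. Proposition 4.1 provides a finite $(h,\theta)$-rich set of Lipschitz maps. A space that approximates each of them within $h$ is $(2h,\theta)$-rich. So the dense spaces are $(2h,\theta)$-rich for large $j$. Apply Lemma 5.1 and Theorem 5.3 for (i), and (5) for (ii). Then let $h,\theta\to0$. ∎

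**Remark 5.8.** The strong estimates control reachable sets. For every $t>0$, the probability that $X$ belongs to exactly one of $\{\bar V_0\le0\}$ and $\{V_0\le0\}$ is at most
$$
\mathbb P(|V_0(X)|\le t)+t^{-1}\mathbb E|\bar V_0(X)-V_0(X)|.
$$
Also, since $C$ does not depend on $N$, Theorem 5.5 can be added to any time-discretization estimate to bound the distance to the continuous value.

## 6. Examples

The two examples explain the two changes made to the scheme.

**Example 1 (Lipschitz strategies without noise).** We take Example 3 of [6]: $A=B=[-1,1]$, $T=0.4$, $g\equiv-1$ and
$$
f(x,a,b)=\big(2(1-|a-b|),\ a+b\big),\qquad \varphi(x)=\min\big(0.5,\max(-0.5,|x|-1)\big).
$$
Let $N$ be arbitrary, let $\sigma=0$, and let $X$ be uniform on $E=[0.5,0.7]\times[-0.3,0.3]$.

Suppose that the minimizer plays $a=-1$ if $b\ge0$, and $a=1$ otherwise. The velocity then lies in $[-2,0]\times[-1,1]$. Starting from $E$ we get $|x_N|\le0.7$, so $V_0\le-0.3$ on $E$.

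Now let $\alpha$ be Lipschitz. At each step, the continuous map $b\mapsto\alpha_k(x_k,b)$ has a fixed point in $[-1,1]$. If the adversary plays it, the first coordinate moves at speed 2, and $|x_N|\ge1.3$. Hence $U^\alpha\ge0.3$ on $E$.

Thus $\kappa\ge0.6$ for every $L$ and every space of $L$-Lipschitz strategies. By Theorem 5.7(ii), the error of the unchanged scheme tends to at least $0.6$ as the adverse space becomes dense and the margins vanish.

Lemma 5.2(iii) also gives
$$
\sup_\beta\mathbb EJ(\alpha,\beta)\ge\mathbb EV_0(X)+0.6
$$
for every Lipschitz $\alpha$, the supremum being over all state feedbacks. So [6, Lemma 5.1(i)] fails for this game. Theorem 5.5 applies to it for every $\sigma>0$.

**Example 2 (cancellation with one adverse feedback).** Let $d=N=T=1$, $\sigma=0$, $A=[0,2]$ and $B=[0,1]$. Take $f=a-b$, $\varphi(x)=x$, $g\equiv-3$, and $X$ uniform on $[-1,1]$. Then $V_0(X)=X$.

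Let $\hat{\mathcal B}$ consist of the constants. Let $\hat{\mathcal G}=\{0,\alpha\}$, where $\alpha(x,b)=b(1+x)$ on $[-1,1]\times B$. We have
$$
J(0,b)-V_0(X)=-b,\qquad J(\alpha,b)-V_0(X)=bX .
$$
Hence $e_A=e_B=0$. The pair $(\alpha,b=1)$ solves G1 exactly. Its weak error is $0$, but its strong error is $1/2$. So Theorem 5.3 has no analogue for G1. Algorithm G2 rejects $\alpha$, since $\mathbb E[0\vee X]=1/4>0$.

**Conclusion.** With input noise and either of the two adversaries of Theorem 5.5, the global scheme converges in $L^1$ for all Lipschitz games, at the best worst-case order in the width for fixed $N$. We do not claim that the dependence on $N$ is optimal. Sampling errors, the convergence of descent-ascent iterations and the time-marching scheme of [6] are not treated here.

## Appendix A. Proof of Proposition 4.1

After a translation we work on $[0,2R]^n$. Put $h=2R/K$.

**First layer.** Let $\chi(u)=u_+-(u-1)_+$. For $0\le j<M$, set
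$$
s_j(t)=\sum_{l=0}^{K-1}\chi(Mt/h-lM-j),\qquad t\in[0,2R].
$$
Terms with $(l+1)h\le t$ equal 1, and terms with $lh\ge t$ vanish. Hence $|t-hs_j(t)|\le h$.

The number $s_j(t)$ is an integer unless $Mt/h\in(lM+j,lM+j+1)$ for some $l$. For a given $t$, this happens for at most one $j$. So for every $z$, the vector $\mathbf s_j(z)=(s_j(z_1),\dots,s_j(z_n))$ lies in $\{0,\dots,K\}^n$ for all but at most $n$ values of $j$. Call these values *good* for $z$.

Let $P=\lceil(K+1)^{n/2}\rceil$. For good $j$, the vector $\mathbf s_j(z)$ is encoded by the integer
$$
I=\sum_{\nu=1}^n(K+1)^{\nu-1}s_j(z_\nu)\in\{0,\dots,P^2-1\}.
$$
This is an affine function of $2nK$ first-layer neurons.

**Second layer.** Write $I=Pi+l$ with $0\le i,l<P$. Use the $2P$ neurons $(I-t)_+$, where $t$ ranges over the endpoints of the blocks $\{Pi,\dots,Pi+P-1\}$. By piecewise linear interpolation, every function of the integer $I$ that is affine on each block is an affine combination of these neurons.

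**Third layer.** Let real numbers $v_{il}$ be given. Set $v_{i,-1}=0$ and $c_{il}=v_{il}-v_{i,l-1}$, and choose $Y\ge\max|c_{il}|$. Then
$$
v_{il}=\sum_{l'=0}^{P-1}\Big[\big(c_{il'}+Y(2l-2l'+1)\big)_+-\big(Y(2l-2l'+1)\big)_+\Big].
$$
Indeed, the bracket equals $c_{il'}$ if $l'\le l$, and $0$ otherwise. Each argument is affine in $I$ on each block. The subtracted neurons can be shared by all output components. Thus $(n_\Gamma+1)P$ neurons realize any table of vectors in $\mathbb R^{n_\Gamma}$ indexed by $I$.

**Richness.** Choose a finite $h$-net $\Gamma_h$ of $\Gamma$ in the range of $\xi_\Gamma$. For each table $\pi:\{0,\dots,K\}^n\to\Gamma_h$ and each $j$, the construction gives $c_{\pi,j}\in\mathcal N_m(n,\Gamma)$ such that
$$
c_{\pi,j}(z)=\pi(\mathbf s_j(z))\qquad\text{whenever $j$ is good for $z$}.
$$
These maps form a finite set.

Given a 1-Lipschitz $r$, let $\pi(\mathbf s)$ maximize $r(h\mathbf s,\cdot)$ over $\Gamma_h$. If $j$ is good for $z$ and $\mathbf s=\mathbf s_j(z)$, then
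$$
r(z,c_{\pi,j}(z))\ge r(h\mathbf s,\pi(\mathbf s))-h\ge\max_\Gamma r(h\mathbf s,\cdot)-2h\ge\max_\Gamma r(z,\cdot)-3h .
$$
Given $\mu$, averaging over $j$ shows that some $j$ is good outside a set of measure at most $n/M$. This proves the first claim.

The required width is at most $CK^{\max(n,2)/2}$ and does not depend on $M$. Take $K$ as large as possible and let $M\to\infty$. For the finitely many $m$ with no admissible $K$, note that every non-empty space is $(\operatorname{diam}\Gamma,0)$-rich. ∎

## Appendix B. Proof of Theorem 5.6

We use the following bound on sign patterns [1, Theorem 8.3]; see also [3]. If $p_1,\dots,p_M$ are polynomials of degree at most $r\ge1$ in $W\le M$ variables, then the vector $(\mathbf 1_{p_i>0})_{i\le M}$ takes at most $2(2\mathrm eMr/W)^W$ values. In particular it takes at most $(4\mathrm eMr)^W$ values, and this last bound is trivially true for $M<W$.

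Let $W\le(D+7)m^2$ be the number of parameters of a network in $\hat{\mathcal G}$. Let $K$ be the smallest integer such that
$$
K\ge16,\qquad n:=K^D\ge48DW+4 .
$$
Then $K\le c_Dm^{2/D}$, where $c_D$ depends only on $D$. Define the *label* of $a\in[0,1]$ as the number of $j\in\{1,\dots,K-1\}$ with $a>j/K$.

**Step 1: counting labels.** Fix $n$ input points. Partition the parameter space according to which first-layer neurons are active at these points. On each part, the inputs of the second layer are polynomials in the parameters. Refine the partition in the same way for the second and third layers.

On each resulting part, the $n$ outputs before $\xi_A$ are polynomials of degree at most 4. Since $\xi_A$ is nondecreasing, the labels are determined by comparing these outputs with at most $K-1$ fixed thresholds.

Each of the four stages involves at most $n\max(m,K)\le n^2$ polynomials per part. Since $16\mathrm e\le n$, the networks produce at most
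$$
(16\mathrm en^2)^{4W}\le n^{12W}=K^{12DW}
$$
label vectors.

Let $s$ be uniform on $\{0,\dots,K-1\}^n$. A fixed label vector agrees with $s$ in at least $n/2$ places with probability at most $2^nK^{-n/2}\le K^{-n/4}$. Moreover $K^{12DW-n/4}\le1/K$. Hence, with probability at least $1/2$, *every* network disagrees with $s$ in at least $n/2$ places.

**Step 2: the games.** Divide $[0,1]^D$ into the $n$ cubes $E_i=(i+[0,1]^D)/K$, with $i\in\{0,\dots,K-1\}^D$. For $s=(s_i)$, define
$$
w_s(z,a)=\min\Big(\operatorname{dist}(z,\partial E_i),\ \Big|a-\frac{s_i+1/2}{K}\Big|\Big)\qquad\text{for }z\in E_i,
$$
and $w_s=0$ outside $[0,1]^D$. This function is nonnegative, vanishes on the boundaries of the cubes, and is 1-Lipschitz in $z$ and in $a$. Set
$$
f_s(x,a,b)=w_s((x,b),a)\,e .
$$

The first coordinate of the state never decreases, and the minimizer can always make $f_s$ vanish. Therefore $V_0(x)=x\cdot e$, and along every trajectory
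$$
J-V_0(X)\ge\tau\,w_s((X,b_0),a_0). \tag{8}
$$

**Step 3: averaging.** Let $Z$ be uniform on $[0,1]^D$ and independent of $\omega$. For $\psi\in\hat{\mathcal G}$, put
$$
H_s(\psi)=\mathbb E\,w_s\big(Z,\psi(Z+\sigma\omega)\big).
$$
Write $Z=(i+u)/K$, with $i$ and $u$ uniform and independent. With probability $2^{-D}$ we have $u\in[1/4,3/4]^D$. For such $u$, $w_s(Z,a)\ge1/(4K)$ whenever the label of $a$ differs from $s_i$.

Choose any network $\psi_s$ for each $s$. For fixed $u$ and $\omega$, apply Step 1 to the points $(i+u)/K+\sigma\omega$. Averaged over $s$ and $i$, the label is wrong with probability at least $1/4$. The average of $H_s(\psi_s)$ over $s$ is thus at least $2^{-D}/(16K)$.

Since the $\psi_s$ were arbitrary and there are finitely many $s$, some $s$ satisfies
$$
\inf_{\psi\in\hat{\mathcal G}}H_s(\psi)\ge\frac{2^{-D}}{16K}.
$$

Take $f=f_s$, and let $\hat\alpha$ be the strategy produced by either algorithm. By (8) and Fubini's theorem, some constant $b\in(0,1)^{n_B}$ satisfies
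$$
\mathbb E[J(\hat\alpha,b)-V_0(X)]\ge\tau H_s(\hat\alpha_0).
$$
The adversary may use this constant in all its feedbacks. By (2),
$$
\mathbb E[\hat V_0-V_0(X)]\ge\frac{2^{-D}\tau}{16K}-\eta_2\ge c\,\tau\,m^{-2/D}-\eta_2. \qquad ∎
$$

## References

[1] M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

[2] M. Bardi and I. Capuzzo-Dolcetta. *Optimal Control and Viscosity Solutions of Hamilton–Jacobi–Bellman Equations*. Birkhäuser, 1997.

[3] P. L. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *J. Mach. Learn. Res.* 20, 2019.

[4] O. Bokanowski, J.-F. Chassagneux, M. Scaratti and X. Warin. Neural feedback approximation for stochastic control with degenerate diffusions: error estimates and numerical analysis. arXiv:2607.10254.

[5] O. Bokanowski, A. Prost and X. Warin. Neural networks for first order HJB equations and application to front propagation with obstacle terms. *Partial Differ. Equ. Appl.* 4, 2023.

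[6] O. Bokanowski and X. Warin. Representation results and error estimates for differential games with applications using neural networks. arXiv:2402.02792.

[7] R. J. Elliott and N. J. Kalton. The existence of value in differential games. *Mem. Amer. Math. Soc.* 126, 1972.

[8] L. C. Evans and P. E. Souganidis. Differential games and representation formulas for solutions of Hamilton–Jacobi–Isaacs equations. *Indiana Univ. Math. J.* 33, 1984.

[9] Z. Feng, A. F. Sahin, S. Thorup and S. Bansal. Gradient-free neural Hamilton–Jacobi reachability for scalable safety-critical control. arXiv:2609.14087.

[10] A. Guzmán-Rivera, D. Batra and P. Kohli. Multiple choice learning: learning to produce multiple structured outputs. *NIPS*, 2012.

[11] J. Hamm and Y.-K. Noh. K-beam minimax: efficient optimization for deep adversarial learning. *ICML*, 2018.

[12] C. Huré, H. Pham, A. Bachouch and N. Langrené. Deep neural networks algorithms for stochastic control problems on finite horizon: convergence analysis. *SIAM J. Numer. Anal.* 59, 2021.

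[13] N. N. Krasovskii and A. I. Subbotin. *Game-Theoretical Control Problems*. Springer, 1988.

[14] A. Kumar, A. Levine and S. Feizi. Policy smoothing for provably robust reinforcement learning. *ICLR*, 2022.

[15] C. Martin and T. Sandholm. Finding mixed-strategy equilibria of continuous-action games without gradients using randomized policy networks. arXiv:2211.15936.

[16] C. Reisinger and Y. Zhang. Rectified deep neural networks overcome the curse of dimensionality for nonsmooth value functions in zero-sum games of nonlinear stiff systems. arXiv:1903.06652.

[17] Z. Shen, H. Yang and S. Zhang. Optimal approximation rate of ReLU networks in terms of width and depth. arXiv:2103.00502.

[18] S. P. Singh and R. C. Yee. An upper bound on the loss from approximate optimal-value functions. *Machine Learning* 16, 1994.

[19] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.

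[20] C. Yun, S. Sra and A. Jadbabaie. Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity. *NeurIPS*, 2019.
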